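# The Dimension-Free Quasi-Monte Carlo Exponent of the Deep Ritz Loss on ℓ¹-Bounded Networks: A Trichotomy in the Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Monte Carlo (QMC) sampling often improves the Deep Ritz Method in dimensions where the Koksma–Hlawka inequality is uninformative. We determine when it improves the convergence exponent uniformly in the dimension. We consider Neumann problems for the Poisson and static Schrödinger equations with analytic data of bounded norm. The networks have depth at most $L$ and arbitrary width, and the parameters of each neuron have $\ell^1$ norm at most $R$. Let $\beta(R)$ be the best exponent of the mean absolute error of the loss when constants may grow polynomially with the dimension. It is taken over all randomized rules that have nonnegative weights summing to one and do not depend on the network. For a non-polynomial $C^1$ activation, we prove that $\beta(R)>1/2$ for every $R$ if and only if the activation is real analytic, and that $\beta(R)=1$ for every $R$ if and only if it is entire. For swish, $\beta(R)-1/2$ has order $R^{-(L-1)}$ as $R\to\infty$, up to logarithmic factors. Random digital nets realize the gains with constants independent of dimension and width. The gains also enter a stationarity bound for median-based training that needs no convexity.

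## 1. Introduction

The Deep Ritz Method (DRM) [8] solves an elliptic equation by minimizing its energy over a class of neural networks. The energy is an integral, so each step depends on a quadrature rule. Monte Carlo (MC) sampling with $n$ points has error of order $n^{-1/2}$ in every dimension $d$, and quasi-Monte Carlo (QMC) points are a natural replacement [10, 17].

Fu and Wang [10] analyzed QMC-based DRM for the Poisson and static Schrödinger equations. For a fixed class of swish networks they obtained a generalization error $O(n^{-1}(\log n)^d)$, and they bounded the training error under strong convexity. They observed large gains for $d=20$ and $n\le512$, far outside the range where these bounds are informative, and suggested low effective dimension [2] as the cause. This raises a basic question. For which networks does QMC have a better exponent than MC uniformly in the dimension?

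Existing results give sufficient conditions. Longo et al. [15] and Keller et al. [13] obtain dimension-independent rates when the first-layer weights decay along the coordinates in a prescribed way. Dick, Feischl and Zehetgruber [6] treat randomly initialized tanh networks. Hoyt and Owen [12] bound the mean dimension of Lipschitz ridge functions of Gaussian inputs. In the other direction, Feischl, Grässle and Zehetgruber [9] prove conditional hardness results for integrating networks, and ask which assumptions make QMC provably faster. We know of no earlier necessary and sufficient condition.

We give one for networks of depth at most $L$ in which each neuron has $\ell^1$ norm at most $R$. This class singles out no coordinate. The data are analytic in the sense of Definition 2.1, and the activation $\sigma$ is $C^1$ and not a polynomial. Let $\beta(R)$ be the best exponent of the mean absolute error of the loss, with constants polynomial in $d$. It is taken over all randomized rules that have nonnegative weights summing to one and do not depend on the network. Our main result, Theorem 3.10, states the following.

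1. If $\sigma$ is not real analytic, then $\beta(R)=1/2$ for all large $R$. This covers $\max(z,0)^3$, the activation of [8].
2. If $\sigma$ is real analytic but not entire, then $\beta(R)>1/2$ for every $R$, and $\beta(R)\to1/2$ as $R\to\infty$. For swish, $\beta(R)=\frac12+R^{-(L-1)+o(1)}$.
3. If $\sigma$ is entire, as GELU is, then $\beta(R)=1$ for every $R$.

For analytic $\sigma$ we also prove that the ANOVA variances of the DRM integrand decay exponentially in the interaction order, uniformly in $d$. This is a precise form of the suggestion in [10]. However, neither the variance of a rule nor its uniform error over the class can show a dimension-free gain in the exponent (Theorem 3.9).

The upper bounds use the completely random digital nets studied by Pan [19]. That randomized rules can reach order one in Wiener-type algebras is known [4, 7], and the upper bound for entire activations follows that idea. The main work is the converse. Randomized QMC errors can be heavy-tailed [20], so lower bounds on the variance say little about the typical error. We show that a rule which beats $n^{-1/2}$ on simple test functions has few correlated nodes. This controls a fourth moment and forces a typical error of almost $n^{-1/2}$ on plane waves whose frequency is logarithmic in $n$. A reconstruction formula then turns this into an inverse theorem of Bernstein type for the activation.

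Section 2 gives the setting and Section 3 the error analysis. Section 4 treats generalization and training, and Section 5 concludes.

## 2. QMC methods in DRM

### 2.1. PDE problems and their losses

Let $\Omega=[-1,1]^d$, and let $I$ denote integration against the uniform probability measure on $\Omega$. We consider
$$-\Delta u+Vu=g\ \text{ in }\Omega,\qquad \partial u/\partial\boldsymbol n=0\ \text{ on }\partial\Omega .$$
In the *Poisson case*, $V=0$, $Ig=0$, the solution has mean zero, and we put $\kappa=1$. In the *Schrödinger case*, $V\ge V_{\min}>0$ and $\kappa=0$. One of the two cases is fixed throughout. The weak solution $u^*$ minimizes [16]
$$\mathcal L(u)=I[\mu_u]+\frac\kappa2(Iu)^2,\qquad \mu_u=\tfrac12|\nabla u|^2+\tfrac12Vu^2-gu .$$
The Poincaré constant of $\Omega$ does not depend on $d$. Hence $\mathcal L(u)-\mathcal L(u^*)$ is comparable to $\|u-u^*\|_{H^1}^2$, taken with the normalized measure, with constants depending only on the bounds for $V$.

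**Definition 2.1.** For $0<\rho\le1$ and smooth $\phi$ on $\Omega$, let
$$\|\phi\|_{(\rho)}=\sum_{\nu\in\mathbb N_0^d}\frac{\rho^{|\nu|}}{\nu!}\|\partial^\nu\phi\|_\infty,\qquad [\phi]_{(\rho)}=\|\phi\|_{(\rho)}-\|\phi\|_\infty .$$
Fix $M\ge1$ and $V_{\min}\le1$. The data are *admissible* if $\|g\|_{(1)}\le M$ and $\|V\|_{(1)}\le M$.

For instance, $\|\cos(w\cdot x)\|_{(1)}\le e^{|w|_1}$. The $d$-dimensional versions of both examples in [10] are admissible, with $M$ independent of $d$, after rescaling the cube and dividing the right-hand sides by $d^2$ and $d$, respectively.

### 2.2. Networks

A network of depth $L'$ is $v=T_{L'}\circ\sigma\circ\dots\circ\sigma\circ T_1$, with affine maps $T_l$ and scalar output. Its parameter vector is $\theta$. Let $\|\theta\|_\Theta$ be the largest $\ell^1$ norm of the incoming weights and bias of a neuron, the output neuron included. The dual norm is
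$$\|G\|_*=\sum_{\text{neurons}}\ \max_{p\text{ incoming}}|G_p| .$$

**Definition 2.2.** For $L\ge2$ and $R>0$, the class $\mathcal F=\mathcal F_{L,R}$ consists of all networks of depth $2\le L'\le L$, of any width, with $\|\theta\|_\Theta\le R$.

Placing networks side by side shows that the members of $\mathcal F$ of a given depth form an absolutely convex set. Unless stated otherwise, constants $c,C$ may depend on $\sigma,L,R,M,V_{\min}$, but not on $n$, $d$ or the widths. All preactivations of networks in $\mathcal F$ lie in an interval $[-B,B]$ with $B=B(\sigma,L,R)$.

### 2.3. Quadrature rules and the exponent

An *$n$-point rule* is a random probability measure $Q$ on $\Omega$ with at most $n$ atoms, whose law does not depend on the network. This includes MC, lattice rules, and Sobol' points with or without scrambling. The empirical loss and its error are
$$\mathcal L_Q(u)=Q[\mu_u]+\frac\kappa2(Qu)^2,\qquad \Delta_Q(u)=\mathcal L_Q(u)-\mathcal L(u).$$

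**Definition 2.3.** The order $\beta$ is *attainable* if there is a $C$ and, for all $n\ge2$ and $d\ge1$, an $n$-point rule such that
$$\mathbb E|\Delta_Q(v)|\le Cd^Cn^{-\beta}\tag{2.1}$$
for all $v\in\mathcal F$ and all admissible data. It is *attainable in probability* if (2.1) is weakened to $\mathbb P(|\Delta_Q(v)|>Cd^Cn^{-\beta})\le1/10$. We write $\beta(R)$ for the supremum of the attainable orders.

The function $\beta(R)$ is nonincreasing. If $\sigma\in C^1$, then $v$ and $|\nabla v|_1$ are bounded on $\mathcal F$, so MC gives $\beta(R)\ge1/2$.

For the upper bounds, write $x_i=\sum_{j\ge1}2^{-j}r_{ij}$ with digits $r_{ij}=\pm1$. Let $n=2^m$, and draw independent uniform vectors $c_{ij}\in\mathbb F_2^m$ and signs $\epsilon_{ij}$. The *random digital net* gives weight $1/n$ to each of the points with digits
$$r_{ij}=\epsilon_{ij}(-1)^{c_{ij}\cdot y},\qquad y\in\mathbb F_2^m .$$
These points are uniform and pairwise independent. For a finite nonempty set $S$ of digit positions, the Walsh function $\chi_S=\prod_{(i,j)\in S}r_{ij}$ satisfies $|Q\chi_S|=\mathbf 1\{\sum_Sc_{ij}=0\}$. Hence
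$$\mathbb E|Q\chi_S|=\frac1n,\qquad \mathbb E|(Q-I)\phi|^2=\frac{\operatorname{Var}\phi}{n}\quad(\phi\in L^2).\tag{2.2}$$

## 3. Error analysis

### 3.1. Upper bounds for analytic activations

The norm $\|\cdot\|_{(\rho)}$ is submultiplicative by the Leibniz rule. If $|\phi|\le B$ and $h$ is smooth on $[-B,B]$, then majorizing the composed Taylor series coefficient by coefficient gives
$$[h\circ\phi]_{(\rho)}\le\sum_{j\ge1}\frac{\max_{[-B,B]}|h^{(j)}|}{j!}\,[\phi]_{(\rho)}^j .\tag{3.1}$$

**Lemma 3.1.** *Let $\sigma$ be real analytic. There is $\rho=\rho(\sigma,L,R)\in(0,1]$ with the following property. For $v\in\mathcal F$ and admissible data, put*
$$\Lambda_p=\|\partial_{\theta_p}v\|_{(\rho)}+\sum_i\|\partial_{\theta_p}\partial_{x_i}v\|_{(\rho)} .$$
*Then*
$$\|v\|_{(\rho)}+\|\mu_v\|_{(\rho)}\le C,\qquad \|\partial_{\theta_p}\mu_v\|_{(\rho)}\le C\Lambda_p,\qquad \|(\Lambda_p)_p\|_*\le C .$$
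*If $\sigma$ is entire, one may take $\rho=1$. If $\sigma(z)=z/(1+e^{-z})$ is swish and $R\ge1$, one may take $\rho=c_LR^{-(L-1)}$, where $c_L$ depends only on $L$.*

*Proof.* We first show that every hidden preactivation $z$ satisfies
$$\|\sigma^{(j)}(z)\|_{(\rho)}\le C,\qquad j=0,1,2.\tag{3.2}$$
In the first layer $[z]_{(\rho)}\le R\rho$, and each later affine map multiplies the largest such seminorm by at most $R$. If $\sigma$ is entire, the series (3.1) converges for every value of the seminorm. Induction then gives (3.2) with $\rho=1$.

In general, there are $C_0,r_0$ with $|\sigma^{(j)}|\le C_0j!\,r_0^{-j}$ on $[-B,B]$ for $j\ge1$. By (3.1), $[\sigma(z)]_{(\rho)}\le2C_0[z]_{(\rho)}/r_0$ whenever $[z]_{(\rho)}\le r_0/2$. Choose $\rho$ so that
$$(2C_0/r_0)^{l-1}R^l\rho\le r_0/2,\qquad 1\le l\le L-1 .$$
Then $[z]_{(\rho)}\le r_0/2$ in all hidden layers, and (3.1) gives (3.2). For swish, $\sigma'$ is holomorphic and bounded on the strip $|\operatorname{Im}z|\le2$. Thus $r_0=1$ and an absolute $C_0$ work on the whole real line, which gives the stated $\rho$.

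Now fix $\vartheta\ge0$ with $\|\vartheta\|_\Theta\le1$, and define
$$\|\phi\|'=\|\phi\|_{(\rho)}+\sum_i\|\partial_{x_i}\phi\|_{(\rho)},\qquad \mathcal N(\phi)=\|\phi\|'+\sum_p\vartheta_p\|\partial_{\theta_p}\phi\|' .$$
We have $\mathcal N(1)=1$ and $\mathcal N(x_i)\le3$. A preactivation has the form $z=\sum_p\theta_ph_p$, summed over its incoming parameters, with $h_p=1$ for the bias. Hence $\mathcal N(z)\le(R+1)\max_p\mathcal N(h_p)$. The chain rule and (3.2) give $\mathcal N(\sigma(z))\le C(1+\mathcal N(z))^2$.

By induction, $\mathcal N(v)\le C$. Maximizing over $\vartheta$ bounds $\|v\|'$ and $\|(\Lambda_p)_p\|_*$. The bounds for $\mu_v$ follow by submultiplicativity. ∎

Define
$$\beta_\rho=\frac12+\frac{\log(1+\rho)}{2\log\big((1+\rho)/\rho^2\big)} .$$
Then $\beta_1=1$ and $\beta_\rho-\frac12\ge c\rho/\log(2/\rho)$ with an absolute $c>0$.

**Lemma 3.2.** *The Walsh coefficients $\hat\phi(S)=I[\phi\chi_S]$ of a real function $\phi$ satisfy*
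$$\sum_S\rho^{|S|}|\hat\phi(S)|\le\|\phi\|_{(\rho)},\qquad \sum_S(1+\rho)^{|S|}\hat\phi(S)^2\le\|\phi\|_{(\rho)}^2 .\tag{3.3}$$
*The random digital net satisfies $\mathbb E|(Q-I)\phi|\le2\|\phi\|_{(\rho)}n^{-\beta_\rho}$.*

*Proof.* Let $D_{ij}\phi=\frac12(\phi|_{r_{ij}=1}-\phi|_{r_{ij}=-1})$ and $D_S=\prod_{(i,j)\in S}D_{ij}$. Then
$$D_S\phi=\sum_{T\supseteq S}\hat\phi(T)\chi_{T\setminus S},\qquad \|D_S\phi\|_\infty\le\|\phi\|_\infty .$$
If $S$ contains $\nu_i$ digits of coordinate $i$, the fundamental theorem of calculus gives $\|D_S\phi\|_\infty\le\|\partial^\nu\phi\|_\infty\prod_{(i,j)\in S}2^{-j}$. For a given $\nu$, these products sum to at most $1/\nu!$. Therefore
$$\sum_S\rho^{|S|}\|D_S\phi\|_\infty\le\|\phi\|_{(\rho)} .$$
Since $\hat\phi(S)=I[D_S\phi]$, the first inequality in (3.3) follows. For the second, we use an analogue of the weighted Parseval identities in [1]:
$$\sum_T(1+\rho)^{|T|}\hat\phi(T)^2=\sum_S\rho^{|S|}I[(D_S\phi)^2]\le\|\phi\|_\infty\|\phi\|_{(\rho)} .$$

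Apply the first identity in (2.2) to the terms with $|S|\le k$ and the second to the remainder. This gives
$$\mathbb E|(Q-I)\phi|\le\|\phi\|_{(\rho)}\big(\rho^{-k}n^{-1}+(1+\rho)^{-(k+1)/2}n^{-1/2}\big).$$
For $k=\lfloor\log n/\log((1+\rho)/\rho^2)\rfloor$, both terms in parentheses are at most $n^{-\beta_\rho}$. ∎

**Theorem 3.3.** *Let $\sigma$ be real analytic, and take $\rho$ from Lemma 3.1. For $v\in\mathcal F$ and admissible data, the random digital net satisfies*
$$\mathbb E|\Delta_Q(v)|\le Cn^{-\beta_\rho}.$$
*Moreover, the ANOVA components of $\mu_v$ involving more than $k$ coordinates have total variance at most $C(1+\rho)^{-k}$.*

*Proof.* We have $|\Delta_Q(v)|\le|(Q-I)\mu_v|+\|v\|_\infty|(Q-I)v|$, so the first claim follows from Lemmas 3.1 and 3.2. An ANOVA component involving more than $k$ coordinates contains only Walsh functions with $|S|>k$. The second claim therefore follows from (3.3). ∎

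Rounding $n$ down to a power of two shows that $\beta_\rho$ is attainable.

### 3.2. A lower bound for plane waves

In Sections 3.2 and 3.3, $C$ and the numbered constants are absolute. Write $e_w(x)=e^{\mathrm iw\cdot x}$.

**Theorem 3.4.** *There is a constant $C_1$ with the following property. Let $n\ge2$, $0<\delta\le1/2$, $d\ge\delta^{-C_1/\delta}\log n$ and $t\ge C_1\sqrt{\log(1/\delta)}\,\log n$. Then every $n$-point rule satisfies*
$$\sup_{|w|_1\le t}\mathbb E|(Q-I)e_w|+\frac1n\ \ge\ \delta^{C_1}n^{-1/2-\delta}.$$

*Proof.* In this proof $\langle a,b\rangle=d^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Scalar functions act on vectors coordinatewise.

*Step 0: parameters and test frequencies.* Let $J$ be the least integer with $3(2/3)^J\le\delta/2$, so that $J\le C\log(1/\delta)$. Put
$$\ell=\log(4n),\qquad \tau=\frac1{10\sqrt J},\qquad \zeta=\frac\delta{1000},\qquad k=2\Big\lceil\frac{\delta\ell}{4\log(1/(\zeta\tau))}\Big\rceil .$$
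For large $C_1$ we have $d\ge2\ell(\zeta\tau)^{-4/\delta}$. Hence
$$k\le2\ell,\qquad d\ge120\ell,\qquad (k/d)^{k/2}\le\frac1n,\qquad (\zeta\tau)^{-k}\le(\zeta\tau)^{-2}(4n)^{\delta/2}.\tag{3.4}$$

Let $\lambda_j=30\ell(1+j/J)$ for $0\le j\le J$. For $j<J$, put $s_j=\lfloor(\lambda_j+\lambda_{j+1})/\tau^2\rfloor$ and $\lambda_j'=s_j\tau^2/2$. Then $\lambda_j'\le60\ell$, and $\lambda'_j$ is within $\tau^2/2$ of the midpoint of $[\lambda_j,\lambda_{j+1}]$. Since $3\tau^2\lambda_j'\le1.8\ell/J$,
$$\lambda_j\le(1-3\tau^2)\lambda_j',\qquad (1+2\tau^2)\lambda_j'\le\lambda_{j+1}.\tag{3.5}$$

Let $W(s,y)$ be the law of $y\sum_{l=1}^s\epsilon_l\mathbf e_{i_l}$, where the signs $\epsilon_l$ and the coordinates $i_l$ are independent and uniform. We use the $J+2$ laws
$$W(k,\tau),\qquad W(k,\pi),\qquad W(s_j,\tau)\quad(0\le j<J).$$
All are supported in $|w|_1\le1200\sqrt J\,\ell\le t$.

Fix a realization $Q=\sum_a\omega_a\delta_a$. Let $\varepsilon$ be the largest of the $J+2$ averages $\mathbb E_w|(Q-I)e_w|$, and put $p=(\zeta\tau)^{-k}(\varepsilon+1/n)$. We shall prove that
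$$p\ge\tfrac1{10}(4n)^{-(1+\delta)/2}.\tag{3.6}$$
By (3.4), this gives $\varepsilon+1/n\ge\frac1{10}(\zeta\tau)^2(4n)^{-1/2-\delta}$. The test laws do not depend on $Q$, so $\mathbb E\varepsilon$ is at most $J+2$ times the supremum in the theorem, and the theorem follows. In proving (3.6) we may assume $p\le(4n)^{-1/2}$.

*Step 1: few nodes are correlated or small.* For $q\in[-1,1]^d$ and $w\sim W(k,\tau)$,
$$\langle q,\sin\tau x\rangle^k=\mathbb E_w\Big[e_w(x)\prod_{l=1}^k(-\mathrm i\epsilon_lq_{i_l})\Big].$$
The quadrature error of this function is therefore at most $\varepsilon$. Its integral is at most $(k/d)^{k/2}\le1/n$ by Khintchine's inequality, because the variables $\sin\tau x_i$ are independent, symmetric and bounded by one.

Put $\tilde a=\tau^{-1}\sin\tau a\in[-1,1]^d$, and call two nodes *adjacent* if $|\langle\tilde a,\tilde b\rangle|>\zeta$. Since $k$ is even, Markov's inequality gives
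$$Q\{b:\ b\text{ is adjacent to }a\}\le p\qquad\text{for every node }a.\tag{3.7}$$

Similarly, the law $W(k,\pi)$ gives $Q[\langle\mathbf 1,\cos\pi x\rangle^k]\le\varepsilon+1/n$. If $\|a\|^2<1/10$, then $\langle\mathbf 1,\cos\pi a\rangle\ge1-\pi^2/20>1/2$. Such nodes therefore have total mass at most $2^k(\varepsilon+1/n)\le p\le1/2$.

Delete these nodes without changing the other weights. All sums below run over the remaining nodes. Define
$$F(w)=\sum_a\omega_ae^{\mathrm iw\cdot a},\qquad A_j(U)=\sum_{a,b\in U}\omega_a\omega_be^{-\lambda_j\|a-b\|^2},$$
and let $A_j$ be the value of $A_j(U)$ for the set of all remaining nodes. The diagonal terms and the Cauchy–Schwarz inequality give
$$\frac1{4n}\le A_j\le1 .\tag{3.8}$$

*Step 2: the first two moments.* Fix $j<J$, and from now on let $w\sim W(s_j,\tau)$. Put
$$\Gamma(z)=\mathbb E_we^{\mathrm iw\cdot z}=\langle\mathbf 1,\cos\tau z\rangle^{s_j}.$$
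We use $1-y^2/2\le\cos y\le1-y^2/2+y^4/24$, together with $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$. With (3.5), these give
$$0\le\Gamma(z)\le e^{-(1-2\tau^2)\lambda_j'\|z\|^2}\le e^{-\lambda_j\|z\|^2}\qquad(|z|_\infty\le4),\tag{3.9}$$
and $\Gamma(z)\ge e^{-\lambda_{j+1}\|z\|^2}$ for $|z|_\infty\le2$. In particular,
$$\mathbb E_w|F|^2\ge A_{j+1}.\tag{3.10}$$

Let $x,x'$ be independent and uniform on $\Omega$. Since $d\ge4\lambda_0$ and $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E_w|Ie_w|^2=\mathbb E\,\Gamma(x-x')\le\Big(1-\frac{\lambda_0}{3d}\Big)^d\le n^{-2}.$$
Taking the deleted mass into account, we obtain
$$\mathbb E_w|F|\le\varepsilon+\frac1n+p\le2p.\tag{3.11}$$

*Step 3: the fourth moment.* We have
$$\mathbb E_w|F|^4=\sum_{a_1,\dots,a_4}\omega_{a_1}\omega_{a_2}\omega_{a_3}\omega_{a_4}\Gamma(z),\qquad z=a_1+a_2-a_3-a_4 .$$
Adjacency defines a graph on the four positions. This graph has an isolated vertex, or consists of two disjoint edges, or is connected.

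Two facts will be used. First, $y\mapsto y-\tau^{-1}\sin\tau y$ is odd and $(\tau^2/2)$-Lipschitz on $[-1,1]$. For a signed sum of nodes, a tilde denotes the same signed sum of the transformed nodes. Second, for sets of nodes $U,U'$, any vector $y$ and any fixed signs,
$$\sum_{a\in U,\,b\in U'}\omega_a\omega_be^{-\lambda_j\|y\pm a\pm b\|^2}\le\tfrac12\big(A_j(U)+A_j(U')\big).\tag{3.12}$$
To see this, write the Gaussian kernel as the characteristic function of a Gaussian vector and apply Cauchy–Schwarz.

(a) Suppose that a vertex with node $a$ is isolated. Then
$$\|\tilde z\|^2\ge\|\tilde a\|^2-6\zeta\ge(1-\tau^2)/10-6\zeta\ge0.09 ,$$
and $\|z-\tilde z\|\le2\tau^2\le0.02$. Hence $\|z\|^2\ge1/15$. By (3.9) and (3.8), these quadruples contribute at most $e^{-\lambda_0/15}=(4n)^{-2}\le A_j^2$.

(b) Suppose that the graph consists of two disjoint edges. Write $z=u+u'$, where $u$ and $u'$ are the signed sums over the two edges. We have $\|u-\tilde u\|\le\frac12\tau^2\|u\|$ and $\|\tilde u\|\le\|u\|$, and likewise for $u'$. Also $|\langle\tilde u,\tilde u'\rangle|\le4\zeta$. Thus $|\langle u,u'\rangle|\le4\zeta+\tau^2\|u\|\|u'\|$, and
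$$\|z\|^2\ge(1-\tau^2)\big(\|u\|^2+\|u'\|^2\big)-8\zeta .$$
Since $8\zeta\lambda'_j\le\delta\ell/2$, (3.9) and (3.5) give
$$\Gamma(z)\le(4n)^{\delta/2}e^{-\lambda_j\|u\|^2}e^{-\lambda_j\|u'\|^2}.$$
There are three pairings. By (3.12), these quadruples contribute at most $3(4n)^{\delta/2}A_j^2$.

(c) Suppose that the graph is connected. It then contains one of 16 spanning trees, each a star or a path. Let $U_a$ be the set of nodes adjacent to $a$. By (3.7),
$$\sum_a\omega_aA_j(U_a)\le pA_j .$$
For a star with centre $a$, sum two leaves by (3.12) and the third by (3.7). The result is at most $p\sum_a\omega_aA_j(U_a)\le p^2A_j$. For a path with middle edge $\{a,b\}$, sum the two ends by (3.12). The result is at most
$$\sum_{a,b\text{ adjacent}}\omega_a\omega_b\,\tfrac12\big(A_j(U_a)+A_j(U_b)\big)\le p^2A_j .$$
Since $p^2\le1/(4n)\le A_j$, connected graphs contribute at most $16A_j^2$.

Altogether,
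$$\mathbb E_w|F|^4\le20(4n)^{\delta/2}A_j^2 .\tag{3.13}$$

*Step 4: choice of scale.* Put $\alpha_j=\log(4nA_j)$, which lies in $[0,\ell]$ by (3.8). There is a $j<J$ with
$$3\alpha_{j+1}-2\alpha_j\ge-3(2/3)^J\ell\ge-\delta\ell/2 .$$
Otherwise $\alpha_{j+1}<\frac23\alpha_j-(2/3)^J\ell$ for all $j<J$, which forces $\alpha_J<0$. For this $j$, Hölder's inequality, (3.10) and (3.13) yield
$$\big(\mathbb E_w|F|\big)^2\ge\frac{(\mathbb E_w|F|^2)^3}{\mathbb E_w|F|^4}\ge\frac{A_{j+1}^3}{20(4n)^{\delta/2}A_j^2}\ge\frac{(4n)^{-1-\delta}}{20}.$$
Together with (3.11), this proves (3.6). ∎

### 3.3. From plane waves to activation functions

For a continuous function $\psi$ on $[-1,1]$, define
$$N_Q(\psi)=\sup_{|w|_1+|b|\le1}\mathbb E\big|(Q-I)[\psi(w\cdot x+b)]\big|,\qquad E_K(\psi)=\min_{\deg P\le K}\ \max_{|z|\le1/2}|\psi(z)-P(z)| .$$
The seminorm $N_Q$ satisfies $N_Q(\psi)\le2\|\psi\|_\infty$ and
$$N_Q\big(\psi(a\,\cdot+b)\big)\le N_Q(\psi)\qquad(|a|+|b|\le1).\tag{3.14}$$
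The supremum in Theorem 3.4 equals $N_Q(e^{\mathrm it\,\cdot})$. Let $\|\psi\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant.

The next lemma synthesizes a plane wave from dilates and translates of $\psi$, at a cost governed by $1/E_K(\psi)$. It is a localized form of ridgelet reconstruction [3], using Ehrenpreis cutoff functions [11, Chapter 1].

**Lemma 3.5.** *Let $\psi$ be real and Lipschitz, $t\ge6$ and $K\ge60t$. Every rule satisfies*
$$E_K(\psi)\,N_Q(e^{\mathrm it\,\cdot})\le Ct^2N_Q(\psi)+Ce^{-t/e}\|\psi\|_{\rm Lip}.$$

*Proof.* Normalize $\|\psi\|_{\rm Lip}=1$, and extend $\psi$ to a 1-Lipschitz function supported in $[-2,2]$. We use the convention $\psi(z)=\int\hat\psi(T)e^{\mathrm iTz}dT$. Since the extension is bounded in $H^1(\mathbb R)$, we have $\|\hat\psi\|_{L^1}\le C$.

By duality, there is a signed measure $\varpi$ on $[-1/2,1/2]$, of total variation at most one, that annihilates polynomials of degree at most $K$ and has $\int\psi\,d\varpi=E_K(\psi)$. Put
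$$h(z)=\int\psi(z+y)\,d\varpi(y)=\int H(T)e^{\mathrm iTz}dT,\qquad H(T)=\hat\psi(T)\int e^{\mathrm iTy}d\varpi(y).$$
Then $h$ is 1-Lipschitz, $\int H=h(0)=E_K(\psi)$, and $|H|\le|\hat\psi|$. For $|T|\le16t$, Taylor's formula gives
$$|H(T)|\le|\hat\psi(T)|\frac{(8t)^K}{K!}\le e^{-K}|\hat\psi(T)| .\tag{3.15}$$

Let $m=\lfloor t/e\rfloor\ge2$. Convolve $\mathbf 1_{[-2,2]}$ with $m$ copies of the uniform density on $[-1/m,1/m]$, and multiply the result by $e^{\mathrm itz}$. The resulting function $\varphi$ is supported in $[-3,3]$ and equals $e^{\mathrm itz}$ on $[-1,1]$. It satisfies $\|\varphi\|_{L^1}=4$, $\|\varphi'\|_{L^1}\le4t+2$ and $|\hat\varphi(\xi)|\le\min\{1,(m/|\xi-t|)^m\}$. Hence
$$\|\hat\varphi\|_{L^1}\le Cm,\qquad \int_{|\xi-t|\ge t}|\hat\varphi|\le Ce^{-m}.\tag{3.16}$$

For $|z|\le1$, define
$$G_a(z)=\int h\big(a(z-y)\big)\varphi'(y)\,dy,\qquad \Phi(z)=\frac1{2\pi\mathrm i}\int_{-1/8}^{1/8}G_a(z)\frac{da}{|a|}.$$
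Integration by parts gives $|G_a|\le4|a|$, so $\Phi$ is well defined. Moreover,
$$G_a(z)=2\pi\mathrm i\int H(T)\,aT\,\hat\varphi(aT)e^{\mathrm iaTz}dT .$$
Fubini's theorem and the substitution $\xi=aT$ give
$$\Phi(z)=\int H(T)\int_{|\xi|\le|T|/8}\operatorname{sgn}(\xi)\,\hat\varphi(\xi)e^{\mathrm i\xi z}\,d\xi\,dT .$$
If $|T|\ge16t$, the inner integral differs from $\varphi(z)$ by at most $Ce^{-m}$, by (3.16). For the other values of $T$ it differs by at most $Cm$, and (3.15) applies. Therefore
$$\sup_{|z|\le1}\big|\Phi(z)-E_K(\psi)e^{\mathrm itz}\big|\le Ce^{-m}.\tag{3.17}$$

For $|a|\le1/8$, the function $G_a$ is a superposition, of total mass at most $4t+2$, of functions $\psi(az+b)$ with $|b|\le\frac12+\frac38$. By (3.14), $N_Q(G_a)\le(4t+2)N_Q(\psi)$. Use this bound for $|a|\ge e^{-m}$, and use $N_Q(G_a)\le8|a|$ for smaller $|a|$. This gives
$$N_Q(\Phi)\le CmtN_Q(\psi)+Ce^{-m}.$$
The lemma now follows from (3.17). ∎

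**Theorem 3.6 (inverse theorem).** *There is a constant $C_2$ with the following property. Let $n\ge2$, $0<\delta\le1/2$, $d\ge\delta^{-C_2/\delta}\log n$ and $K\ge C_2\sqrt{\log(1/\delta)}\,\log n$. For every $n$-point rule and every real Lipschitz $\psi$,*
$$E_K(\psi)\le\delta^{-C_2}(\log n)^2\,n^{1/2+\delta}\Big(N_Q(\psi)+\frac{\|\psi\|_{\rm Lip}}n\Big).$$

*Proof.* Take $t=C_1\sqrt{\log(1/\delta)}\log n$, enlarging $C_1$ so that $t\ge6$ and $e^{-t/e}\le1/n$. Multiply the inequality of Theorem 3.4 by $E_K(\psi)$. Then apply Lemma 3.5 and the bound $E_K(\psi)\le\|\psi\|_{\rm Lip}$. ∎

**Corollary 3.7.** *Let $\psi$ be real and Lipschitz, and let $0<\gamma\le1/2$. Suppose that for some $C'$ and all $n\ge2$, $d\ge1$ there are $n$-point rules with $N_Q(\psi)\le C'd^{C'}n^{-1/2-\gamma}$. Then $\psi|_{[-1/2,1/2]}$ extends holomorphically to a domain containing $[-1/2,1/2]$ and the disc*
$$|z|<\frac{\gamma}{4C_2\sqrt{\log(2/\gamma)}} .$$

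*Proof.* Apply Theorem 3.6 with $\delta=\gamma/2$ and the smallest permitted integers $d$ and $K$. Then $d=O(\log n)$, so $E_K(\psi)\le n^{-\gamma/2+o(1)}$. As $n$ grows, $K$ takes all large integer values. Hence
$$\limsup_{K\to\infty}E_K(\psi)^{1/K}\le e^{-\eta},\qquad \eta=\frac{\gamma}{2C_2\sqrt{\log(2/\gamma)}} .$$
Bernstein's theorem [5, Chapter 7, §8] states that this decay implies a holomorphic extension to the interior of the ellipse with foci $\pm1/2$ and semi-minor axis $\frac12\sinh\eta$. That ellipse contains the disc $|z|<\eta/2$. ∎

### 3.4. The exponent of the DRM loss

We now pass from the error of the loss to the error of integrating the network itself. The second half of the next proof is Nikishin's exhaustion argument [18].

**Lemma 3.8.** *Let $\sigma\in C^1$, and suppose that the order $\beta>0$ is attainable in probability. Fix $\beta'<\beta$ and a depth $2\le L'\le L$. Then for some $C'$ and all $n\ge2$, $d\ge1$ there are $n$-point rules with*
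$$\mathbb E|(Q-I)v|\le C'd^{C'}n^{-\beta'}\qquad\text{for all }v\in\mathcal F\text{ of depth }L'.$$

*Proof.* Fix any admissible $g$, and take $V\equiv1$ in the Schrödinger case. Then $\Delta_Q(u)+\Delta_Q(-u)=\mathcal B(u,u)$, where
$$\mathcal B(u,u')=(Q-I)[\nabla u\cdot\nabla u'+Vuu']+\kappa\,(Qu\,Qu'-Iu\,Iu').$$
In both cases $\mathcal B(v,1)=(Q-I)v$. For $v\in\mathcal F$, the functions $u_\pm=(v\pm R)/2$ and their negatives belong to $\mathcal F$. Polarization gives
$$R\,(Q-I)v=\Delta_Q(u_+)+\Delta_Q(-u_+)-\Delta_Q(u_-)-\Delta_Q(-u_-).\tag{3.18}$$
Thus $\mathbb P(|(Q-I)v|>\epsilon)\le2/5$ for all $v\in\mathcal F$, where $\epsilon=4Cd^Cn^{-\beta}/R$.

Let $\mathcal G$ be the absolutely convex set of networks in $\mathcal F$ of depth $L'$. Choose a maximal family of disjoint events $U_j$ of positive probability such that, for each $j$, some $v_j\in\mathcal G$ has $|(Q-I)v_j|>\epsilon/\mathbb P(U_j)$ on $U_j$. This family is countable.

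For a finite subfamily and any signs, $v=\sum_j\pm\mathbb P(U_j)v_j$ belongs to $\mathcal G$. At each outcome in one of these events, at least half of the sign choices give $|(Q-I)v|>\epsilon$. Averaging over the signs yields $\sum_j\mathbb P(U_j)\le4/5$. The complement $U$ of the union of the whole family therefore has probability at least $1/5$.

By maximality,
$$\mathbb P\big(U\cap\{|(Q-I)v|>y\}\big)\le\epsilon/y\qquad(v\in\mathcal G,\ y>0).$$
Since $|(Q-I)v|\le C$, integration in $y$ gives
$$\mathbb E\big[\,|(Q-I)v|\ \big|\ U\,\big]\le C\epsilon\log(2+1/\epsilon).$$
The rule $Q$ conditioned on $U$ has the required property. ∎

The next theorem uses the rank argument behind the Welch bound [21].

**Theorem 3.9.** *Let $\sigma$ be real analytic and not a polynomial, and let $R>0$.*

*(i) No order larger than $1$ is attainable, even in probability.*

*(ii) If the left side of (2.1) is replaced by $(\mathbb E|\Delta_Q(v)|^2)^{1/2}$ or by $\mathbb E\sup_{v\in\mathcal F}|\Delta_Q(v)|$, no order larger than $1/2$ is attainable. In particular, deterministic rules attain no order larger than $1/2$.*

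*Proof.* Fix integers $k,q\ge1$, and put $d=k\lceil(2n)^{1/k}\rceil$. Since $\binom dk\ge2n$, we can choose $2n$ distinct subsets $S$ of $\{1,\dots,d\}$ of size $k$. Write $x^S=\prod_{i\in S}x_i$.

The matrix $(Q[x^Sx^{S'}])_{S,S'}$ has rank at most $n$, whereas $(I[x^Sx^{S'}])_{S,S'}$ is $3^{-k}$ times the identity. The $4n^2$ entries of their difference therefore have mean square at least $9^{-k}/(4n)$. These entries are bounded by $2$. Hence, with $c=c(k)>0$:

- every realization has an entry of modulus at least $cn^{-1/2}$;
- some entry has root mean square at least $cn^{-1/2}$;
- some entry has expected modulus at least $c/n$.

We express the monomials through neurons. Choose $|b|<R$ with $\sigma^{(2k)}(b)\ne0$. Solving a Vandermonde system gives numbers $c_l$ such that, as $h\to0$,
$$z^{2k}=h^{-2k}\sum_{l=0}^{2k+q-1}c_l\,\sigma(b+lhz)+O(h^q)\qquad\text{uniformly for }|z|\le1 .$$
With independent uniform signs $\epsilon_l$, we also have
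$$x_{i_1}\cdots x_{i_{2k}}=\frac{(2k)^{2k}}{(2k)!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_{2k}\Big(\frac1{2k}\sum_l\epsilon_lx_{i_l}\Big)^{2k}\Big].$$
Take $h=n^{-2/q}$. For large $n$, each $x^Sx^{S'}$ is within $O(n^{-2})$ of a linear combination of depth-two networks in $\mathcal F$ whose coefficients have absolute sum $O(n^{4k/q})$.

Suppose that the order $\beta$ is attained with the factor $d^C$. In case (ii), (3.18) and the first two statements above give $\beta\le\frac12+4k/q+C/k$. In case (i), Lemma 3.8 and the third statement give $\beta'\le1+4k/q+C'/k$ for each $\beta'<\beta$. Let $q\to\infty$ and then $k\to\infty$. ∎

**Theorem 3.10 (main theorem).** *Let $L\ge2$, and let $\sigma\in C^1(\mathbb R)$ be non-polynomial.*

*(i) If $\sigma$ is not real analytic, then $\beta(R)=1/2$ for all sufficiently large $R$.*

*(ii) If $\sigma$ is real analytic but has no entire extension, then $\beta(R)>1/2$ for every $R$, and $\beta(R)\to1/2$ as $R\to\infty$.*

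*(iii) If $\sigma$ is entire, then $\beta(R)=1$ for every $R$.*

*(iv) For swish, there are positive constants $c,C,R_0$ depending only on $L$ such that*
$$\frac{c}{R^{L-1}\log R}\le\beta(R)-\frac12\le\frac{C\sqrt{\log R}}{R^{L-1}}\qquad(R\ge R_0).$$

*The same statements hold for the supremum of the orders attainable in probability. The lower bounds on $\beta(R)$ in (ii)–(iv) are realized by random digital nets, with no dependence on $d$ in (2.1).*

*Proof.* By Markov's inequality, an attainable order is attainable in probability. The lower bounds on $\beta(R)$ follow from MC, Theorem 3.3 and the values of $\rho$ in Lemma 3.1. Theorem 3.9(i) completes (iii).

For the remaining claims, suppose that an order larger than $\frac12+\gamma$ is attainable in probability, where $0<\gamma\le1/2$. Put $\psi(z)=\sigma(Rz)$. For $|w|_1+|b|\le1$, the function $R\psi(w\cdot x+b)$ is a depth-two network in $\mathcal F$. By Lemma 3.8, Corollary 3.7 applies to $\psi$. Thus $\sigma$ is real analytic on $(-R/2,R/2)$, which proves (i).

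The corollary also shows that the Taylor series of $\sigma$ at $0$ has radius of convergence at least $\gamma R/(4C_2\sqrt{\log(2/\gamma)})$. If one value of $\gamma$ works for every $R$, then $\sigma$ is entire. Since the exponent is nonincreasing in $R$, this proves (ii).

For (iv), put $P_1(z)=Rz$, $P_{l+1}=R\sigma(P_l)$ and $\psi=\sigma(P_{L-1})$. Then $R\psi(w\cdot x+b)$ is a depth-$L$ network in $\mathcal F$, so Corollary 3.7 applies to this $\psi$. Let $h=2^{L-2}R^{-(L-1)}$. Swish satisfies $\sigma(z)=z/2+O(z^2)$ near zero. By induction, for large $R$ the functions $P_l(hy)$ are holomorphic on $|y|\le4$, and uniformly there
$$P_l(hy)=(2/R)^{L-1-l}\,y\,\big(1+O(1/R)\big),\qquad 1\le l\le L-1 .$$
By Rouché's theorem, $P_{L-1}$ takes the value $\mathrm i\pi$ in the disc $|z|<4h$. Swish has a pole at $\mathrm i\pi$, so the meromorphic continuation of $\psi$ has a pole in this disc. Corollary 3.7 therefore forces
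$$\frac{\gamma}{\sqrt{\log(2/\gamma)}}\le16C_2\,2^{L-2}R^{-(L-1)} .$$
Either $\gamma\le R^{-(L-1)}$, or $\log(2/\gamma)\le C\log R$. In both cases the upper bound in (iv) follows. ∎

Table 1 summarizes the results.

**Table 1.** Best exponents with constants polynomial in $d$, for large $R$.

| Activation | Mean absolute error, or error in probability | Root mean square or uniform error |
|---|---|---|
| $C^1$, not analytic | $1/2$ | at most $1/2$ |
| swish | $1/2+R^{-(L-1)+o(1)}$ | at most $1/2$ |
| entire, not a polynomial | $1$ | at most $1/2$ |

**Remark 3.11.** For every $C^2$ activation, $|\nabla\mu_v|_1$ is bounded on $\mathcal F$. The Poincaré inequality then bounds $\sum_u|u|\operatorname{Var}((\mu_v)_u)$ uniformly in $d$, where $(\mu_v)_u$ are the ANOVA components. This sum is the numerator of the mean dimension. By Theorem 3.10(i), such a bound on the effective dimension does not by itself give a better exponent than MC.

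## 4. Generalization and training errors

Theorem 3.9 shows that a single rule cannot have a better dimension-free exponent uniformly over the class. Taking the median of independent nets, as in [19, 20], makes the gain available for optimization.

Fix an architecture of depth at most $L$ with $D$ parameters. Let $\Theta=\{\theta:\|\theta\|_\Theta\le R\}$, and write $\mathcal L(\theta)=\mathcal L(v(\cdot;\theta))$. Define
$$\operatorname{gap}(\theta)=\max_{\vartheta\in\Theta}\nabla\mathcal L(\theta)\cdot(\theta-\vartheta),\qquad \operatorname{app}(\theta)=\min_{\theta'}\mathcal L(\theta')-\mathcal L(u^*).$$
The minimum runs over the $\theta'\in\Theta$ that have the same hidden layers as $\theta$. The gap vanishes exactly at the stationary points of $\mathcal L$ on $\Theta$, and $\operatorname{app}(\theta)$ is the approximation error of the learned features.

**Algorithm 1 (median-based DRM-QMC).** The inputs are $\theta_0\in\Theta$, $n=2^m$, an odd number $r$ and an iteration count $T$. For $k=0,\dots,T-1$:

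1. Draw $r$ new independent random digital nets $Q_1,\dots,Q_r$.
2. Let $G_k$ be the coordinatewise median of the vectors $\nabla\mathcal L_{Q_j}(\theta_k)$.
3. Choose $\vartheta_k\in\Theta$ minimizing $G_k\cdot\vartheta$. This selects one incoming parameter for each neuron.
4. Put $\theta_{k+1}=\theta_k+T^{-1/2}(\vartheta_k-\theta_k)$.

The output $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

This is the Frank–Wolfe method, and the descent argument below is the standard nonconvex one [14].

**Theorem 4.1.** *Let $\sigma$ be real analytic, let the data be admissible, and take $\rho$ from Lemma 3.1. The following bounds hold with $C$ independent of $d$ and the widths.*

*(i) If $r\ge(D+1)\log_2(3n)$, then $r$ independent random digital nets satisfy*
$$\mathbb E\sup_{\theta\in\Theta}\Big|\operatorname*{median}_{j\le r}\mathcal L_{Q_j}(\theta)-\mathcal L(\theta)\Big|\le Cn^{-\beta_\rho}.$$

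*(ii) If $r\ge\log_2(Dn)$, then Algorithm 1 satisfies*
$$\mathbb E\operatorname{gap}(\hat\theta)\le C\big(T^{-1/2}+n^{-\beta_\rho}\big),$$
$$\mathbb E\|v(\cdot;\hat\theta)-u^*\|_{H^1}^2\le C\big(\mathbb E\operatorname{app}(\hat\theta)+T^{-1/2}+n^{-\beta_\rho}\big).$$

*Proof.* If an estimator has mean absolute error at most $\epsilon$, the median of $r$ independent copies has error larger than $16\epsilon$ with probability at most $2^r16^{-r/2}=2^{-r}$. Also,
$$\partial_{\theta_p}\mathcal L_Q=Q[\partial_{\theta_p}\mu_v]+\kappa\,Q[v]\,Q[\partial_{\theta_p}v].$$
Lemmas 3.1 and 3.2 give
$$|\partial_{\theta_p}\mathcal L_Q|+|\partial_{\theta_p}\mathcal L|\le C\Lambda_p,\qquad \mathbb E|\partial_{\theta_p}\mathcal L_Q-\partial_{\theta_p}\mathcal L|\le C\Lambda_pn^{-\beta_\rho}.\tag{4.1}$$

(i) By (4.1) and $\|(\Lambda_p)_p\|_*\le C$, the functions $\mathcal L$ and $\mathcal L_{Q_j}$ are $C$-Lipschitz for $\|\cdot\|_\Theta$. So is the median, and all these functions are bounded by $C$. Cover $\Theta$ by at most $(3n)^D$ balls of radius $R/n$ with centres in $\Theta$. By Theorem 3.3, the error at all centres is at most $Cn^{-\beta_\rho}$, except with probability $(3n)^D2^{-r}\le1/n$. Since $\beta_\rho\le1$, the claim follows.

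(ii) By (4.1) and a union bound over the parameters,
$$\mathbb E\big[\|G_k-\nabla\mathcal L(\theta_k)\|_*\ \big|\ \theta_k\big]\le C\big(n^{-\beta_\rho}+D2^{-r}\big)\le Cn^{-\beta_\rho}.$$

Next, $|\partial_\vartheta^2\mathcal L|\le C\|\vartheta\|_\Theta^2$ on $\Theta$. To see this, take $\|\vartheta\|_\Theta=1$ and repeat the last induction of Lemma 3.1 for the quantity
$$\sum_{j=0}^2\Big(\|\partial_\vartheta^j\phi\|_\infty+\sum_i\|\partial_\vartheta^j\partial_{x_i}\phi\|_\infty\Big).$$
An affine layer multiplies its maximum by at most $R+2$. An activation is controlled by the bounds for $\sigma,\dots,\sigma'''$ on $[-B,B]$.

With $\alpha=T^{-1/2}$, the choice of $\vartheta_k$ now gives
$$\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\alpha\operatorname{gap}(\theta_k)+2\alpha R\|G_k-\nabla\mathcal L(\theta_k)\|_*+C\alpha^2 .$$
Summing over $k$ and using $|\mathcal L|\le C$ proves the bound on the gap. Finally, $\mathcal L$ is convex in the output layer, so $\mathcal L(\theta)-\mathcal L(u^*)\le\operatorname{gap}(\theta)+\operatorname{app}(\theta)$. The $H^1$ bound follows from Section 2.1. ∎

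With MC points, the same proof gives $n^{-1/2}$ in place of $n^{-\beta_\rho}$. The theorem does not bound $\operatorname{app}(\hat\theta)$, so it does not assert convergence to a global minimizer.

## 5. Conclusion

For $\ell^1$-bounded networks, the complex singularities of the activation decide whether QMC improves the exponent of the DRM loss uniformly in the dimension. An improvement at every norm bound exists exactly for real analytic activations, and order one persists at every norm bound exactly for entire ones. For the swish networks considered in [10], the improvement is real but decays like $R^{-(L-1)}$, up to logarithms. Realizing it requires randomization, and it appears in the typical error rather than in the variance.

The results concern exponents. The constants can be very large in $R$ and $L$, so the bounds are not numerical predictions for moderate $d$. The upper bounds are proved for completely random digital nets, not for Sobol' points with fixed direction numbers. The lower bounds do not cover signed weights or rules adapted to the current network. These cases, and the logarithmic gap in Theorem 3.10(iv), remain open.
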